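\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}

\title{Quantizing Any Number of Sources to a Common Cluster Center:\\ Sharp Asymptotics and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantization of $L\ge2$ random vectors in $\R^d$ to one of $n$ common centers, under a weighted sum of $r$th powers of distances. For $L=2$, Koyuncu gave a formula in which the optimal distortion approaches its limit at rate $n^{-2/d}$. We determine the sharp asymptotics and the limiting density of the centers for all $L$, all $d$ and all $r>1$. For $L\ge3$ there is a phase transition at $r_*=(d+2)/(d+1)$: the rate is $n^{-2/d}$ above $r_*$, $n^{-2/d}\log n$ at $r_*$, and $n^{-(r-1)-r/d}$ below $r_*$. We also show that the earlier two-source constant is strictly too large whenever $d\ge2$ and $r\ne2$. The correct constant is given by a variational problem. We solve that problem on the line, and in the plane for two sources with isotropic difference and $5/3\le r\le5/2$, where the hexagonal lattice is optimal.
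\end{abstract}

\section{Introduction}

\subsection{Center Based Clustering of a Single Source}
Center based clustering represents a random vector $X\in\R^d$ by the nearest point of a codebook $U$ of size $n$. By Zador's theorem, the least value of $\E\min_{u\in U}\|u-X\|^r$ is asymptotic to a constant times $n^{-r/d}$ \cite{zador,bw,gl}. Similar formulas are known for quadratic distortions with an input-dependent matrix \cite{lcg} and for Bregman divergences \cite{lb}. Boutoille and Pag\`es \cite{bp} recently gave rigorous theorems for Bregman divergences and for continuous matrix fields. In all these settings, the location of a sample determines the shape of the distortion around it.

\subsection{Problem Statement and Results}
Let $\bX=[X_1\cdots X_L]$ have a density $f$ on $\R^{d\times L}$, where $L\ge2$. Fix $r>1$ and weights $\lambda_i>0$, and assume $\E\|\bX\|^r<\infty$. Koyuncu \cite{koy} considered the distortion
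\begin{align}
\delta(U)=\E\min_{u\in U}\xi(u),\qquad \xi(u)=\sum_{i=1}^L\lambda_i\|u-X_i\|^r .
\end{align}
Let $Z$ be the minimizer of $\xi$ over $\R^d$. We study the excess distortion
\[
\Delta_n=\inf_{|U|\le n}\delta(U)-\E\,\xi(Z).
\]
The case $r=2$ reduces to Zador's theorem \cite[Theorem 1]{koy}. For other powers and $L=2$, the main result \cite[Theorem 2]{koy} states, in terms of $H=\frac12\nabla^2\xi(Z)$ and Zador's constant $\kappa_d$, that
\begin{align}\label{old}
n^{2/d}\Delta_n\to\kappa_d\Bigl\|f_Z(z)\bigl(\det\E[H\mid Z=z]\bigr)^{1/d}\Bigr\|_{\frac d{d+2}} .
\end{align}
(The matrix $f_Z(z)\E[H\mid Z=z]$ is written $c_3B(z)$ there.) The case $L>2$ is left open in \cite{koy}. The model also appears in the journal article \cite{koy2}. We have not been able to consult that text, and our comparisons refer to \cite{koy}.

Put $r_*=\frac{d+2}{d+1}$. Under mild conditions, met for instance by nondegenerate Gaussian $\bX$ and by independent sources uniform on a cube, Theorems \ref{regular} and \ref{transition} show that
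\begin{align}
\Delta_n\sim\text{const}\times\begin{cases}
n^{-2/d},& L=2\text{ or }r>r_*,\\
n^{-2/d}\log n,& L\ge3,\ r=r_*,\\
n^{-(r-1)-r/d},& L\ge3,\ 1<r<r_*.
\end{cases}
\end{align}
They identify the constant and the optimal point density in each case.

We also correct (\ref{old}). Its derivation averages $H$ before minimizing over the codebook, although the best center depends on $H$ as well as on $Z$. We prove that (\ref{old}) is valid if $d=1$ or $r=2$. In all other cases its right side is strictly too large, for every density satisfying our moment condition (Corollary \ref{strict}). Theorem \ref{bounds} gives an expression for the true constant that is accurate within the factor $\Gamma(2+2/d)=1+O(1/d)$, and Theorem \ref{hex} gives exact values in the plane.

\subsection{Application Scenarios and Related Work}
In the applications proposed in \cite{koy}, the $X_i$ are noisy measurements of one object, or sites served by one facility. Powers $r<2$ are suggested there for robustness to outliers. Our results show that with three or more measurements, a small power slows the convergence in $n$.

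The expansion of $\xi$ around $Z$ comes from \cite{koy}. The matrix $H$ acts as distortion side information known only to the encoder, a situation studied in rate--distortion theory in \cite{mwz} and in high dimension in \cite{hop}. Our limit theorem follows the classical plan of cube partitions, auxiliary separating points and a Pierce-type tail estimate \cite{bw,gl}. The planar result extends the hexagon theorem of Fejes T\'oth \cite{ft}, using an inequality of Edelsbrunner, Glazyrin, Musin and Nikitenko \cite{egmn}.

\subsection{Organization of the Paper}
Section \ref{prelim} fixes notation. Section \ref{local} proves a general limit theorem, which Section \ref{powers} applies to sums of powers. Section \ref{constants} evaluates the constants, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}
We write $\br z=1+\|z\|$ and $\|q\|_\theta=(\int q^\theta)^{1/\theta}$. Positive constants $c,C$ may change from line to line. For a nonempty finite set $S\subset\R^d$, let $\rho(S)=\min_{w\in S}\|w\|$. For a nonnegative function $\Phi$ of such sets that is homogeneous of degree $p\ge1$, define
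\begin{align}\label{Q}
Q(\Phi)=\inf_S\,|S|^{p/d}\int_{[0,1]^d}\Phi(S-x)\dd x .
\end{align}
We use the following classical facts \cite{gl}. One has $Q(\rho^p)>0$. The constant $\kappa_d=Q(\rho^2)$ satisfies $\kappa_1=\frac1{12}$, $\kappa_2=\frac5{18\sqrt3}$ and $\kappa_d\ge\frac d{d+2}v_d^{-2/d}$, where $v_d$ is the volume of the unit ball.

Fix $K\ge1$. A \emph{local cost} is a function $F(S)\in[0,\infty)$, continuous in the Hausdorff metric, such that
\[
F(S')\le F(S)\ \text{ if }S\subset S',\qquad F(S)=F\bigl(\{w\in S:\|w\|\le K\rho(S)\}\bigr).
\]
The functions of degree $p$ with $|\Phi|\le C\rho^p$ form a Banach space, with norm $\|\Phi\|=\sup|\Phi|/\rho^p$. Let $\mathcal C_p$ be the closed convex cone of local costs in this space.

\begin{lemma}\label{lip}
On $\mathcal C_p$ we have $c\|\Phi\|\le Q(\Phi)\le C\|\Phi\|$ and $|Q(\Phi)-Q(\Phi')|\le C\|\Phi-\Phi'\|$.
\end{lemma}
\begin{proof}
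If $K\rho(S')<\rho(S)$, then $\Phi(S)\ge\Phi(S\cup S')=\Phi(S')$. Rescaling an arbitrary $S'$ gives $K^{-p}\|\Phi\|\rho^p\le\Phi\le\|\Phi\|\rho^p$, and hence the first claim. For $\Phi\ne0$ it also gives $\Phi'\le(1+K^p\|\Phi-\Phi'\|/\|\Phi\|)\Phi$, which implies the second.
\end{proof}

\section{Local Distortion Measures}\label{local}
Let $F_z$, $z\in\R^d$, be local costs with a common $K$, measurable in $z$, and put $\Delta(U)=\int F_z(U-z)\dd z$. Let either $a(h)=h^p$, or $a(h)=h^2\log(e/h)$ and $p=2$. In both cases $a$ is increasing on $[0,1]$, and $a(th)\le t^pa(h)$ for $1\le t\le1/h$. We assume the following for almost every $z$.
\begin{itemize}
\item[(A1)] As $h\to0$, $F_z(hS)/a(h)\to\Phi_z(S)$ uniformly on $\{\rho(S)\le R\}$ for every $R$. Here $z\mapsto\Phi_z\in\mathcal C_p$ is strongly measurable.
\item[(A2)] $F_z(\{w\})\le b(z)\,a(\|w\|/\br z)$ for $\|w\|\le\br z$, where $\int b(z)\br z^\eta\dd z<\infty$ for some $\eta>0$.
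\end{itemize}

\begin{theorem}\label{general}
Let $q(z)=Q(\Phi_z)$ and $\theta=d/(d+p)$. Then $\|q\|_\theta<\infty$ and
\begin{align}\label{limit}
\lim_{n\to\infty}\ \inf_{|U|\le n}\frac{\Delta(U)}{a(n^{-1/d})}=\|q\|_\theta .
\end{align}
If $\|q\|_\theta>0$, then for every sequence of codebooks $U_n$ with $|U_n|\le n$ that attains this limit, $\frac1n\sum_{u\in U_n}\delta_u$ converges weakly to the probability density proportional to $q^\theta$.
\end{theorem}
We call this density the \emph{optimal point density}.

\begin{proof}
By (A2), $\|\Phi_z\|\le b(z)\br z^{-p}$. Thus $z\mapsto\Phi_z$ is Bochner integrable. H\"older's inequality gives
\[
\int q^\theta\le C\Bigl(\int b(z)\br z^\eta\dd z\Bigr)^\theta\Bigl(\int\br z^{-d(p+\eta)/p}\dd z\Bigr)^{1-\theta}<\infty .
\]
From now on $h=n^{-1/d}$ and $R\ge1$.

\emph{Step 1: piecewise constant costs.} Fix $\Omega=[-M,M)^d$ with $M$ an integer, and divide it into dyadic cubes $A$ of side $2^{-j}$. Let $\Phi_A\in\mathcal C_p$ be the average of $\Phi_z$ over $A$, and set $q_j=Q(\Phi_A)$ on $A$. Then $e_j=\sum_A\int_A\|\Phi_z-\Phi_A\|\dd z\to0$. By Lebesgue differentiation and Lemma \ref{lip}, $q_j\to q$ almost everywhere and in $L^1(\Omega)$.

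Suppose that $\rho(V_n-z)\le Rh$ on $\Omega$. For large $n$, both $F_z(V_n-z)/a(h)$ and $h^{-p}\Phi_z(V_n-z)$ are at most $R^pb(z)$. So (A1) and dominated convergence give
\begin{align}\label{freeze}
\limsup_{n\to\infty}\Bigl|\frac1{a(h)}\int_\Omega F_z(V_n-z)\dd z-h^{-p}\sum_A\int_A\Phi_A(V_n-z)\dd z\Bigr|\le R^pe_j .
\end{align}

\emph{Step 2: lower bound.} Let $|U_n|\le n$. Consider any subsequence along which $\frac1n\sum_{u\in U_n}\delta_u$ converges vaguely, say to $\mu$. Let $m$ be the density of the absolutely continuous part of $\mu$, so that $\int m\le1$. Form $V_n$ by adding to $U_n$ a cubic grid of mesh $Rh/\sqrt d$ on a bounded neighborhood of $\Omega$. Put $\gamma=(\sqrt d/R)^d$.

Take closed cubes $A',A''$ with $A'\subset\operatorname{int}A''$ and $A''\subset\operatorname{int}A$. For large $n$, locality shows that only $V_n\cap A''$ matters for $z\in A'$. This set has at most $n(\mu(A)+\gamma|A|+o(1))$ points. Rescaling (\ref{Q}) therefore yields
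\[
\liminf_n h^{-p}\int_{A'}\Phi_A(V_n-z)\dd z\ge Q(\Phi_A)\,|A'|^{1+p/d}\,(\mu(A)+\gamma|A|)^{-p/d}.
\]
Let $A'$ increase to $A$, and put $m_j=\mu(A)/|A|$ on $A$. By (\ref{freeze}),
\[
\liminf_n\frac{\Delta(U_n)}{a(h)}\ge\int_\Omega q_j\,(m_j+\gamma)^{-p/d}-R^pe_j .
\]
Let $j\to\infty$, using $m_j\to m$ almost everywhere and Fatou's lemma. Then let $R,M\to\infty$. With the convention $0\cdot\infty=0$, H\"older's inequality gives
\begin{align}\label{holder}
\liminf_n\frac{\Delta(U_n)}{a(h)}\ge\int q\,m^{-p/d}\ge\|q\|_\theta .
\end{align}
If $\|q\|_\theta>0$, equality in the last step forces $m=q^\theta/\int q^\theta$. Then $\mu$ has mass one and no singular part. Thus the assertion on point densities will follow from (\ref{limit}).

\emph{Step 3: upper bound.} Put $t=Rh$ and $\zeta=\eta/p$. For each integer $i\ge0$ with $t2^{i\zeta}\le1$, take a $t2^{i(1+\zeta)}$-net of the ball $\|z\|\le2^{i+1}$ with at most $C(t2^{i\zeta})^{-d}$ points. Let $P_n$ be the union of these nets and the origin. For large $n$,
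\[
|P_n|\le CR^{-d}n,\qquad\rho(P_n-z)\le\br z\min\{1,Rh\br z^\zeta\}.
\]
By (A2), $F_z(P_n-z)\le R^pb(z)\br z^\eta a(h)$.

Fix $\epsilon>0$. Choose $S_A$ attaining $Q(\Phi_A)$ within $\epsilon$, and let $(\pi_A)$ be the probability vector proportional to $|A|(Q(\Phi_A)+\epsilon)^\theta$. Divide $A$ into $\lfloor(n\pi_A/|S_A|)^{1/d}\rfloor^d$ equal cubes, and give each a scaled copy of $S_A$. Let $V_n$ consist of all these copies and $P_n$. Then $|V_n|\le(1+CR^{-d})n$, and by monotonicity
\[
\limsup_nh^{-p}\sum_A\int_A\Phi_A(V_n-z)\dd z\le\sum_A(Q(\Phi_A)+\epsilon)|A|^{1+p/d}\pi_A^{-p/d}=\|(q_j+\epsilon)1_\Omega\|_\theta .
\]
Estimate (\ref{freeze}) applies with a radius $R'$ that depends only on $R$ and $M$. Hence
\[
\limsup_n\frac{\Delta(V_n)}{a(h)}\le\|(q_j+\epsilon)1_\Omega\|_\theta+R'^pe_j+R^p\int_{\Omega^c}b(z)\br z^\eta\dd z .
\]
Let $j\to\infty$, $\epsilon\to0$ and $M\to\infty$, in this order. After accounting for the additional points, the upper limit in (\ref{limit}) is at most $(1+CR^{-d})^{p/d}\|q\|_\theta$. Finally let $R\to\infty$.
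\end{proof}

\section{Distortions with Arbitrary Powers and Any Number of Sources}\label{powers}

\subsection{A Change of Variables}
For $L>2$ there is in general no formula for $Z$ in terms of $\bX$. We therefore express $\bX$ in terms of $Z$ and the gradients of the summands of $\xi$. Put
\[
s=\frac1{r-1},\qquad\psi(y)=\|y\|^{s-1}y,\qquad Y_i=\psi^{-1}(X_i-Z)=\|X_i-Z\|^{r-2}(X_i-Z).
\]
The function $\xi$ is strictly convex. Its minimizer lies in the convex hull of the $X_i$, and is characterized by $\mathbf Y\in\mathcal Y=\{\by:\sum_i\lambda_iy_i=0\}$. Give $\mathcal Y$ the measure $\mathrm d\sigma=\lambda_k^{-d}\prod_{i\ne k}\mathrm dy_i$, which does not depend on $k$.

Let $\mathcal Y^\circ$ be the subset on which every $y_i\ne0$. There, with $A_i=\nabla\psi(y_i)$ and $e_i=y_i/\|y_i\|$, we have $\det A_i=s\|y_i\|^{d(s-1)}$ and
\begin{align}\label{H}
H=H(\by)=\frac r2\sum_i\lambda_iA_i^{-1}=\frac r2\sum_i\lambda_i\|y_i\|^{1-s}\bigl(\bI+(r-2)e_ie_i^T\bigr).
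\end{align}
The condition number of $H$ is at most $\max\{s,1/s\}$.

\begin{lemma}\label{jac}
With respect to $\mathrm dz\dd\sigma$, the pair $(Z,\mathbf Y)$ has density
\[
g(z,\by)=f\bigl(z+\psi(y_1),\dots,z+\psi(y_L)\bigr)J(\by),\qquad J=\det\Bigl(\sum_i\lambda_iA_i^{-1}\Bigr)\prod_i\det A_i .
\]
\end{lemma}
\begin{proof}
The map $(z,\by)\mapsto\bx=(z+\psi(y_i))_i$ is a bijection from $\R^d\times\mathcal Y$ onto $\R^{d\times L}$. If $y_i=0$, then $x_i$ is the minimizer for the other $L-1$ sources, and such $\bx$ form a null set. On $\R^d\times\mathcal Y^\circ$ the map is smooth. Its Jacobian relative to $\mathrm dz\dd\sigma$ equals that of the unconstrained map $(z,\by)\mapsto(\bx,\sum_i\lambda_iy_i)$. Taking the Schur complement of the block $\operatorname{diag}(A_1,\dots,A_L)$ gives $J$.
\end{proof}

Define $D(w,y)=\|w-\psi(y)\|^r-\|\psi(y)\|^r+r\,y^Tw$. The linear terms cancel on $\mathcal Y$, so
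\[
\xi(Z+w)-\xi(Z)=G(w,\mathbf Y),\qquad G(w,\by)=\sum_i\lambda_iD(w,y_i).
\]
Consequently $\delta(U)-\E\,\xi(Z)=\int F_z(U-z)\dd z$, where
\begin{align}\label{Fz}
F_z(S)=\int g(z,\by)\min_{w\in S}G(w,\by)\dd\sigma(\by).
\end{align}

\begin{lemma}\label{breg}
With constants depending only on $r$,
\begin{align}\label{two}
c\|w\|^2(\|w\|+\|y\|^s)^{r-2}\le D(w,y)\le C\|w\|^2(\|w\|+\|y\|^s)^{r-2}.
\end{align}
There is $K=K(r)$ such that $D(w',y)\ge D(w,y)$ whenever $\|w'\|\ge K\|w\|$. In particular, $F_z$ is a local cost for almost every $z$.
\end{lemma}
\begin{proof}
Since $D(hw,h^{r-1}y)=h^rD(w,y)$, we may assume $\|w\|+\|y\|^s=1$. For small $w$, (\ref{two}) follows from Taylor's theorem. For the remaining $w$ it follows from strict convexity and compactness.

Multiplying $\|w\|$ by $t\ge1$ multiplies both bounds by at least $t^{\min(r,2)}$, so any $K\ge C/c$ works. Finiteness and continuity of $F_z$ follow from $\E\|\bX\|^r<\infty$ and dominated convergence.
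\end{proof}
We also take $K^2\ge\max\{s,1/s\}$.

\subsection{The Quadratic Regime}
For an integrable random positive definite matrix $H$ with bounded condition number, write
\[
Q[H]=Q\Bigl(S\mapsto\E\min_{w\in S}w^THw\Bigr).
\]
We write $Q[H\mid Z=z]$ when the conditional law is used. Consider the condition
\begin{align}\label{mom}
\E\|\bX\|^{r+\eta}+\E\Bigl[\br Z^{2+\eta}\sum_i\|X_i-Z\|^{r-2}\Bigr]<\infty\quad\text{for some }\eta>0 .
\end{align}
For $r\ge2$ it reduces to $\E\|\bX\|^{r+\eta}<\infty$, because $Z$ lies in the convex hull of the sources.

\begin{theorem}\label{regular}
Let $L\ge2$, $d\ge1$ and $r>1$, and assume (\ref{mom}). With $q(z)=f_Z(z)\,Q[H\mid Z=z]$,
\[
\Delta_n=\|q\|_{\frac d{d+2}}\,n^{-2/d}+o(n^{-2/d}).
\]
The constant is finite and positive, and the optimal point density is proportional to $q^{d/(d+2)}$.
\end{theorem}
\begin{proof}
We apply Theorem \ref{general} with $a(h)=h^2$. Let $W=\sum_i\|y_i\|^{1-s}=\sum_i\|x_i-z\|^{r-2}$. For $\|w\|\le\br z$, (\ref{two}) gives $G\le C\|w\|^2(W+\br z^{r-2})$. Thus (A2) holds with
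\[
b(z)=Cf_Z(z)\bigl(\br z^2\E[W\mid Z=z]+\br z^r\bigr).
\]
Let $\Phi_z(S)=\int g(z,\by)\min_{w\in S}w^TH(\by)w\dd\sigma$. On matrices of condition number at most $K^2$, the map $H\mapsto(S\mapsto\min_Sw^THw)$ is Lipschitz into $\mathcal C_2$. So $\Phi_z$ is a Bochner integral and is strongly measurable in $z$. If $\rho(S)\le R$, locality gives
\[
|h^{-2}F_z(hS)-\Phi_z(S)|\le\int g(z,\by)\sup_{\|w\|\le KR}\bigl|h^{-2}G(hw,\by)-w^TH(\by)w\bigr|\dd\sigma .
\]
The supremum tends to zero on $\mathcal Y^\circ$ by Taylor's theorem, and is at most $C_R(1+W)$ for $h\le1$. Dominated convergence proves (A1). Positivity follows from Lemma \ref{lip}.
\end{proof}

\subsection{The Phase Transition}
Now let $1<r<2$, so that $s>1$. Assume that
\begin{align}\label{decay}
f(\bx)\le C(1+\|\bx\|)^{-dL-r-\eta_0}\quad\text{for some }\eta_0>0 .
\end{align}
If $L=2$, then $Z$ is a fixed convex combination of $X_1$ and $X_2$, and each $X_i-Z$ is a fixed nonzero multiple of $X_1-X_2$. Since
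\[
\int\|v\|^{r-2}(\br z+\|v\|)^{-2d-r-\eta_0}\dd v=C\br z^{-d-2-\eta_0},
\]
condition (\ref{mom}) holds, and Theorem \ref{regular} settles this case.

Let $L\ge3$. The map $\psi$ is now $C^1$, so $J$ extends continuously to $\mathcal Y$. On $\{y_i=0\}$ it equals $\lambda_i^d\prod_{j\ne i}\det A_j$, which is positive almost everywhere on that subspace. Thus $Y_i$ typically has a positive density at the origin. By (\ref{H}), $H$ is then integrable only if $s-1<d$, that is, only if $r>r_*$.

To state the result, fix the following version of the density of $(Z,Y_i)$, where $k\ne i$ and $y_k$ is determined by $\by\in\mathcal Y$:
\begin{align}\label{omega}
g_i(z,y_i)=\lambda_k^{-d}\int g(z,\by)\prod_{j\ne i,k}\mathrm dy_j,\qquad\omega(z)=\sum_i\lambda_i\,g_i(z,0).
\end{align}
For $r\le r_*$ we need a continuity condition.
\begin{itemize}
\item[(C)] For each $i$, $f$ is continuous at $(z+\psi(y_j))_j$ for almost every $(z,\by)\in\R^d\times\{\by\in\mathcal Y:y_i=0\}$.
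\end{itemize}
It holds for continuous densities and for uniform densities on products of convex bodies. Put $p_*=r+d(r-1)$, which equals $2$ at $r=r_*$. Define $\kappa_{d,r}=Q(\Psi)$, where
\begin{align}\label{Psi}
\Psi(S)=\begin{cases}\displaystyle\int_{\R^d}\min_{w\in S}D(w,y)\dd y,&r<r_*,\\[3mm]
\displaystyle\frac{r(r-1)}2\int_{\|e\|=1}\min_{w\in S}\bigl(\|w\|^2+(r-2)(e^Tw)^2\bigr)\dd e,&r=r_*.\end{cases}
\end{align}
Here $\mathrm de$ is surface measure (counting measure if $d=1$).

\begin{theorem}\label{transition}
Let $L\ge3$ and $1<r<2$, and assume (\ref{decay}). If $r>r_*$, then (\ref{mom}) holds and Theorem \ref{regular} applies. If $r\le r_*$, assume also (C), and put $\theta=\frac d{r(d+1)}$. Then $0<\kappa_{d,r}<\infty$, $\|\omega\|_\theta<\infty$, and
\[
\Delta_n=\bigl(\kappa_{d,r}\|\omega\|_\theta+o(1)\bigr)\times\begin{cases}n^{-(r-1)-r/d},&r<r_*,\\ \frac1d\,n^{-2/d}\log n,&r=r_*.\end{cases}
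\]
If $\|\omega\|_\theta>0$, the optimal point density is proportional to $\omega^\theta$. This is the case whenever $f$ is bounded away from zero near some point $[z_0\cdots z_0]$.
\end{theorem}

\begin{proof}
\emph{Step 1: density bounds.} Let $i(\by)$ be the index of a shortest $y_i$. Since $\det(\sum_j\lambda_jA_j^{-1})\le C\|y_{i(\by)}\|^{-d(s-1)}$,
\begin{align}\label{Jb}
J(\by)\le C\prod_{j\ne i(\by)}\|y_j\|^{d(s-1)} .
\end{align}
Also $\br z+\|\by\|^s\le C(1+\|\bx\|)$, because $z$ lies in the convex hull of the $x_i$. With $N=d+r+\eta_0+d(r-1)(L-1)$, we obtain
\begin{align}\label{gb}
g(z,\by)\le C(\br z+\|\by\|^s)^{-N},\qquad g_i(z,y)\le C(\br z+\|y\|^s)^{-d-p_*-\eta_0}.
\end{align}
The second bound follows by integrating the first over $d(L-2)$ variables.

If $r>r_*$, then $s-1<d$, and (\ref{gb}) gives $\int g_i(z,y)\|y\|^{1-s}\dd y\le C\br z^{-d-2-\eta_0}$. This proves (\ref{mom}).

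From now on $r\le r_*$. Let $a(h)=h^{p_*}$ if $r<r_*$, and $a(h)=h^2\log(e/h)$ if $r=r_*$. In both cases $h^2=o(a(h))$. By (C), (\ref{gb}) and dominated convergence, $g_i(z,\cdot)$ is bounded, and is continuous at $0$ for almost every $z$.

\emph{Step 2: condition (A2).} Let $t=\|w\|/\br z\le1$. Use (\ref{two}) and (\ref{gb}), and rescale $y$ by $\br z^{r-1}$:
\[
F_z(\{w\})=\sum_i\lambda_i\int g_i(z,y)D(w,y)\dd y\le C\br z^{-d-\eta_0}\int\frac{t^2(t+\|y\|^s)^{r-2}}{(1+\|y\|^s)^{d+p_*}}\dd y .
\]
In the last integral, the region $\|y\|\le t^{r-1}$ contributes $O(t^{p_*})$ and the region $\|y\|\ge1$ contributes $O(t^2)$. The rest contributes at most $Ct^2\int_{t^{r-1}}^1u^{d-s}\dd u=O(a(t))$. So (A2) holds with $b(z)=C\br z^{-d-\eta_0}$.

\emph{Step 3: separating the sources.} Let $\rho(S)\le R$. The minimum of $G(hw,\by)$ over $S$ is at least the sum of the minima of its $L$ terms. For an upper bound, use a point $w\in S$ with $\|w\|\le KR$ that minimizes term $i(\by)$. By (\ref{two}),
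\[
0\le\min_{w\in S}G(hw,\by)-\sum_i\lambda_i\min_{w\in S}D(hw,y_i)\le C_Rh^2\sum_{j\ne i(\by)}\|y_j\|^{1-s}.
\]
Each singular factor on the right is canceled by the corresponding factor in (\ref{Jb}). Hence $g(z,\by)\sum_{j\ne i(\by)}\|y_j\|^{1-s}$ also obeys the first bound in (\ref{gb}), and is $\sigma$-integrable. Put $m_S(y)=\min_{w\in S}D(w,y)$. Integrating and using the homogeneity of $D$, we get
\begin{align}\label{sep}
F_z(hS)=h^{p_*}\sum_i\lambda_i\int g_i(z,h^{r-1}y)\,m_S(y)\dd y+O_R(h^2).
\end{align}

\emph{Step 4: condition (A1).} By (\ref{two}), $m_S(y)\le C_R(1+\|y\|)^{1-s}$. If $r<r_*$, this majorant is integrable. Dominated convergence in (\ref{sep}) then gives $F_z(hS)/a(h)\to\omega(z)\Psi(S)$, uniformly for $\rho(S)\le R$.

If $r=r_*$, then $s-1=d$. Fix a large $T$. The region $\|y\|\le T$ contributes $O_{R,T}(1)$ to the integral in (\ref{sep}). So does the region $\|y\|\ge h^{1-r}/T$, whose contribution is at most $C_RT^d\int g_i(z,y)\dd y$. In the region between them,
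\[
g_i(z,h^{r-1}y)=g_i(z,0)+o_T(1),\qquad
m_S(y)=\|y\|^{-d}\Bigl(\frac r2\min_{w\in S}\bigl(\|w\|^2+(r-2)(e^Tw)^2\bigr)+o_T(1)\Bigr).
\]
Here $e=y/\|y\|$, and the second formula follows from Taylor's theorem and locality. The errors tend to zero as $T\to\infty$, uniformly in $h$, $y$ and $S$. In polar coordinates, the radial integral over this region is $(r-1)\log(1/h)-2\log T$. Divide by $\log(e/h)$, and let $h\to0$ and then $T\to\infty$. Again $F_z(hS)/a(h)\to\omega(z)\Psi(S)$ uniformly.

In both cases $\Psi$ is a nonzero element of $\mathcal C_{p_*}$, and $d+p_*=r(d+1)$. Lemma \ref{lip} and Theorem \ref{general} now give the asymptotics and the point density. The last assertion follows from the positivity of $J$ on $\{y_i=0\}$.
\end{proof}

Below $r_*$, the leading term thus comes from the rare samples whose ideal center lies within about one cell width of a source.

\begin{example}\label{line}
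For $d=1$ all constants are explicit. In Theorem \ref{regular}, $q(z)=f_Z(z)\E[H\mid Z=z]/12$. At $r_*=3/2$ we have $\Psi=\frac38\rho^2$, so $\kappa_{1,3/2}=\frac1{32}$. For $1<r<3/2$ we claim that
\begin{align}\label{k1}
\kappa_{1,r}=\frac{(1-\sec\pi r)\,\Gamma(r+1)^2}{r\,\Gamma(2r+2)} .
\end{align}
By convexity of $D(\cdot,y)$, only the two neighboring centers matter. A gap of length $\ell$ costs $\ell^{2r}$ times as much as a unit gap, so equal gaps are asymptotically best. By Theorem \ref{general} with $F_z=1_{[0,1]}(z)\Psi$, it follows that $\kappa_{1,r}=\int_0^1\Psi(\{-x,1-x\})\dd x$.

Let $\phi(t)=|t|^r$, $\chi=1_{[-1/2,1/2]}$ and $\bar\phi=\phi*\chi$. For fixed $y$, the integral $\int_0^1\min\{D(-x,y),D(1-x,y)\}\dd x$ is the least integral of $D(\cdot,y)$ over a unit interval. In terms of Legendre transforms, it equals $(\phi^*-\bar\phi^*)(-ry)$. For $\phi_\tau=(1-\tau)\phi+\tau\bar\phi$, we have $\partial_\tau\phi_\tau^*(u)=-(\bar\phi-\phi)(t)$ at $u=\phi_\tau'(t)$. Integrating over $u$ and $\tau\in[0,1]$ gives
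\[
2r\kappa_{1,r}=\int(\bar\phi-\phi)(\phi''+\bar\phi'')=\int(k+k*\chi)\,(\phi''*\phi''),
\]
where $k(t)=\frac12(\frac12-|t|)_+^2$, so that $k''=\chi-\delta_0$. Beta integrals and the reflection formula give
\[
(\phi''*\phi'')(t)=(1-\sec\pi r)\frac{\Gamma(r+1)^2}{\Gamma(2r-2)}|t|^{2r-3}.
\]
Since $(k+k*\chi)''=(1-|t|)_+-\delta_0$, two integrations by parts give $\int(k+k*\chi)|t|^{2r-3}\dd t=2\Gamma(2r-2)/\Gamma(2r+2)$. This proves (\ref{k1}).

For three independent uniform sources on $[0,1]$ with unit weights, (\ref{omega}) gives $\omega(z)=\frac{6\min(z,1-z)^{3-r}}{(r-1)(3-r)}$ on $[0,1]$. Therefore
\[
\Delta_n\sim\frac{3\cdot2^{r-2}\,\kappa_{1,r}}{(r-1)(3-r)}\Bigl(\frac{2r}{r+3}\Bigr)^{2r}n^{1-2r}\quad(1<r<\tfrac32),\qquad
\Delta_n\sim\frac{\sqrt2}{54}\,\frac{\log n}{n^2}\quad(r=\tfrac32).
\]
\end{example}

\section{Evaluation of the Quadratic Constant}\label{constants}
In this section $H$ is an integrable random positive definite matrix with condition number at most $K^2$.

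\subsection{Bounds in Every Dimension}
\begin{theorem}\label{bounds}
We have
\begin{align}\label{sand}
\kappa_d\,\E\bigl[(\det H)^{1/d}\bigr]\le Q[H]\le\Gamma(2+2/d)\,\kappa_d\,\E\bigl[(\det H)^{1/d}\bigr].
\end{align}
Moreover $Q[H]\le\kappa_d(\det\E H)^{1/d}$, with equality if and only if $H$ is almost surely a (random) scalar multiple of $\E H$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{general} to $F_z(S)=1_\Omega(z)\E\min_Sw^THw$ with $\Omega=A[0,1]^d$, where $A$ is a fixed invertible matrix. A linear change of variables then shows that $Q[A^THA]=|\det A|^{2/d}Q[H]$. In particular $Q[M]=\kappa_d(\det M)^{1/d}$ for deterministic $M$. Moving the infimum in (\ref{Q}) inside the expectation gives the lower bound in (\ref{sand}). The inequality $\E\min\le\min\E$ gives $Q[H]\le Q[\E H]$, with equality for scalar multiples.

For the upper bound in (\ref{sand}) we use Zador's random codebook of $n$ independent uniform points in the cube. Fix $H$ and an interior point $x$. The probability that $n^{2/d}\min_u(u-x)^TH(u-x)>t$ tends to $\exp(-v_dt^{d/2}/\sqrt{\det H})$, and is at most $\exp(-c(t/\|H\|)^{d/2})$. Integration gives
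\[
Q[H]\le\Gamma(1+2/d)\,v_d^{-2/d}\,\E\bigl[(\det H)^{1/d}\bigr].
\]
Now use $v_d^{-2/d}\le(1+2/d)\kappa_d$.

It remains to prove strict inequality when $H$ is not a multiple of $\E H$. In this case $d\ge2$, and we may assume $\E H=\bI$. As a function of the law of $H$, $Q$ is concave and invariant under orthogonal conjugation. Conjugating $H$ by an independent uniform orthogonal matrix therefore cannot decrease $Q$. So we may also assume that the law of $H$ is invariant.

Put $\gamma(S)=\rho(S)^2-\E\min_Sw^THw\ge0$. If $S$ has two shortest vectors $w$ and $w'\ne\pm w$, then
\begin{align}\label{gain}
\gamma(S)\ge\tfrac12\E\bigl|(w-w')^TH(w+w')\bigr|>0 .
\end{align}
Indeed, $w-w'$ and $w+w'$ are nonzero and orthogonal, while $H$ has an invariant law and is nonscalar with positive probability.

Choose an open ball $B=B(0,T)$ so large that the mean of $\|x-u\|^2$ over $x\in B$ exceeds $8\kappa_d$ for every $u$. Let $B'$ be the closed concentric ball of radius $T+K(2T+\sqrt{8\kappa_d})$. Let $\mathcal F$ be the family of nonempty $S\subset B'$ with at most $4|B'|$ points for which the mean of $\rho(S-x)^2$ over $B$ is at most $8\kappa_d$. This family is compact in the Hausdorff metric.

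For $S\in\mathcal F$, the ball $B$ is not contained in one Voronoi cell, so it meets a facet in a relatively open set. As $d\ge2$, that set contains a point other than the midpoint of the two sites. By (\ref{gain}), continuity and compactness, there is $c_0>0$ such that $\int_B\gamma(S-x)\dd x\ge c_0$ for all $S\in\mathcal F$.

Take $n$-point sets $S_n$ and cubes $\Omega_n$ of volume $n$ with $\int_{\Omega_n}\rho(S_n-x)^2\dd x=(\kappa_d+o(1))n$. Consider the points $x_0$ such that $x_0+B\subset\Omega_n$, the mean of $\rho(S_n-x)^2$ over $x_0+B$ is at most $8\kappa_d$, and $x_0+B'$ contains at most $4|B'|$ points of $S_n$. By Markov's inequality, applied twice, they occupy volume at least $n/3$ for large $n$.

For such $x_0$ we have $\rho(S_n-x)\le2T+\sqrt{8\kappa_d}$ on $x_0+B$. So only the centers in $x_0+B'$ matter there, and $(S_n-x_0)\cap B'\in\mathcal F$. Integrating over $x_0$ gives $|B|\int_{\Omega_n}\gamma(S_n-x)\dd x\ge c_0n/3$. Hence $Q[H]\le\kappa_d-c_0/(3|B|)$.
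\end{proof}

\begin{corollary}\label{strict}
Let $L\ge2$ and $r>1$, and assume (\ref{mom}). Formula (\ref{old}) holds if $d=1$ or $r=2$. In every other case, $\lim n^{2/d}\Delta_n$ is strictly smaller than the right side of (\ref{old}).
\end{corollary}
\begin{proof}
If $d=1$ or $r=2$, then $H$ is scalar. Otherwise $\mathcal Y^\circ$ is connected, since the removed subspaces have codimension $d\ge2$, and $H(\by)$ is real analytic on it. If $H(\by)$ were a multiple of one fixed matrix on a set of positive measure, this would hold on all of $\mathcal Y^\circ$. But taking every $y_i$ parallel to a unit vector $e$ gives a positive multiple of $\bI+(r-2)ee^T$, and $e$ is arbitrary.

By Lemma \ref{jac}, the conditional law of $\mathbf Y$ given $Z=z$ has a density. So the last inequality of Theorem \ref{bounds} is strict for almost every $z$ with $f_Z(z)>0$. Now apply Theorem \ref{regular}.
\end{proof}

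\subsection{Exact Values in the Plane}
We need some facts about triangulations. For a triangle $T$ with sides $a,b,c$ and circumradius $R$, the \emph{Voronoi functional} of \cite{egmn} is
\begin{align}\label{vf}
V(T)=\frac{|T|}{12}(a^2+b^2+c^2-4R^2)=\sum_{\text{sides}}\ell^4\Bigl(\frac\tau2+\frac{\tau^3}6\Bigr).
\end{align}
Here $\ell$ is half the length of a side and $\tau$ is the cotangent of the opposite angle, so that $|T|=\sum\ell^2\tau$ and $R^2=\ell^2(1+\tau^2)$. The last sum in (\ref{vf}) is the signed integral of the squared distance to a vertex, over the six right triangles formed by a vertex, an adjacent midpoint and the circumcenter \cite[Section 2]{egmn}.

For a finite set $P$ on a flat torus and any geodesic triangulation with vertex set $P$,
\begin{align}\label{del}
\sum_TV(T)\le\int\operatorname{dist}(x,P)^2\dd x,\quad\text{with equality for Delaunay triangulations.}
\end{align}
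Equality holds because the signed right triangles then add up to the Voronoi cells \cite[Interior Cancellation Lemma]{egmn}. For the inequality, finitely many flips of non-Delaunay edges in convex quadrilaterals turn any triangulation into a Delaunay triangulation \cite[Propositions 10--12]{bs}. No such flip decreases $\sum V$. This is the four-point case of the theorem of \cite{egmn} that the Delaunay triangulation maximizes $\sum V$ among the triangulations of a finite planar set.

\begin{theorem}\label{hex}
Let $d=2$, let the law of $H$ be invariant under conjugation by rotations, and let $\mu_1\ge\mu_2$ be the eigenvalues of $H$. If $\mu_1\le3\mu_2$ almost surely, the hexagonal lattice gives
\[
Q[H]\le\kappa_2\,\E\Bigl[\frac{\mu_1+\mu_2}2\Bigl(1-\frac{(\mu_1-\mu_2)^2}{20\mu_1\mu_2}\Bigr)\Bigr].
\]
If $\mu_1\le\frac32\mu_2$ almost surely, equality holds.
\end{theorem}
\begin{proof}
Extending a set in (\ref{Q}) periodically can only lower its cost. Conversely, by locality, a finely scaled periodic set can be cut down to the square at a negligible cost in points. Thus $Q[H]$ is the infimum of the mean cost over sets of $n$ points on flat tori of area $n$.

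We show that the same lattice is optimal for all admissible eigenvalues. So we may condition on the eigenvalues and normalize them to $1\pm t$. Put $k=(1-3t^2)/(1-t^2)$. The claimed value becomes $(9+k)/(36\sqrt3)$.

\emph{Step 1: averaging over rotations.} Fix a Euclidean Delaunay triangulation of the set. It has $2n$ triangles and $3n$ edges. By (\ref{del}) in the metric $H$, the total cost is at least $\sum_TV_H(T)$, where $V_H(T)=V(H^{1/2}T)/\sqrt{\det H}$.

In this metric, the squared length of a side with direction $\varphi$ is multiplied by $1+t\cos2(\vartheta-\varphi)$, where $\vartheta$ is uniform. If $\alpha_i$ are the angles of $T$, the product of its three factors has mean
\[
1+\frac{t^2}2\sum_i\cos2\alpha_i=1+\frac{t^2}2\Bigl(3-\frac{a^2+b^2+c^2}{2R^2}\Bigr).
\]
Using $R=abc/(4|T|)$ and $\det H=1-t^2$, we find
\begin{align}\label{avg}
\E V_H(T)=\frac{V(T)-\frac12t^2|T|R^2}{1-t^2}=\sum_{\text{sides}}\ell^4\Bigl(\frac\tau2+\frac{k\tau^3}6\Bigr).
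\end{align}
For an equilateral triangle the three factors sum to $3$, so it stays nonobtuse in the metric $H$ when $t\le\frac12$. For the hexagonal lattice, (\ref{del}) is then an equality. Substituting $\ell^2=1/(2\sqrt3)$ and $\tau=1/\sqrt3$ proves the upper bound.

\emph{Step 2: reduction to one edge.} Let $t\le\frac15$, so that $\frac{11}{12}\le k\le1$. We must show that the sum of (\ref{avg}) over all triangles is at least $n(9+k)/(36\sqrt3)$. Both sides are affine in $k$, and the case $k=1$ is the known value of $\kappa_2$. So let $k=\frac{11}{12}$.

For an edge $e$ with cotangents $\tau_1,\tau_2$, put
\[
\nu=\tau_1+\tau_2,\qquad\beta=\arctan\tau_1+\arctan\tau_2,\qquad A_e=\ell^2\nu .
\]
The Delaunay property gives $0\le\beta<\pi$. Summing over triangles gives $\sum_eA_e=n$ and $\sum_e\beta_e=n\pi$. Edges with $\beta=0$ contribute neither area nor cost. For the others, $\nu\ge2\tan(\beta/2)$ and $\tau_1\tau_2=1-\nu\cot\beta$. The two terms of (\ref{avg}) that belong to $e$ add up to $A_e^2\phi_e$, where
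\[
\phi_e=\frac1{24\nu}+\frac{11\nu}{72}+\frac{11}{24}\cot\beta .
\]
When $\nu=2x$ with $x=\tan(\beta/2)$, we have $1/\phi_e=\Xi(\beta):=144x/(36+11x^2)$. The tangent line to $\Xi$ at $\pi/3$ is
\[
\Lambda(\beta)=\frac{144\sqrt3}{119}+\frac{27936}{14161}\Bigl(\beta-\frac\pi3\Bigr)\ge0.03+1.97\beta\qquad(\beta\ge0).
\]
Step 3 shows that $\phi_e\Lambda(\beta_e)\ge1$. The mean of $\beta_e$ over all edges is $\pi/3$, so the Cauchy--Schwarz inequality gives the required bound:
\[
\sum_eA_e^2\phi_e\ge\frac{n^2}{\sum_e\Lambda(\beta_e)}=\frac n{3\Lambda(\pi/3)}=\frac{n(9+k)}{36\sqrt3}.
\]

\emph{Step 3: the edge inequality.} Suppose first that $x^2\ge3/44$. Then $\phi_e$ increases in $\nu$ for $\nu\ge2x$, so it suffices to show $\Xi\le\Lambda$. We have
\[
\Xi'(\beta)=\frac{72(36-11x^2)(1+x^2)}{(36+11x^2)^2},
\]
and $\Xi''$ has the sign of $108-1067x^2$. Thus $\Xi$ is first convex and then concave, and $\pi/3$ lies in the concave part. On that part $\Xi\le\Lambda$. On the convex part, $\Lambda-\Xi$ is concave and nonnegative at both ends, hence nonnegative.

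If $x^2<3/44$, then $\beta<0.52$, and the series for the cotangent gives $\cot\beta\ge1/\beta-0.34\beta$. The first two terms of $\phi_e$ add up to at least $\sqrt{11/432}>0.159$. Therefore
\[
\phi_e\Lambda(\beta)\ge\Bigl(\frac{0.458}\beta+0.159-0.156\beta\Bigr)(0.03+1.97\beta)\ge0.907+\frac{0.0137}\beta+0.3\beta(1-\beta).
\]
For $\beta\le0.4$ the last two terms add up to at least $2\sqrt{0.0137\cdot0.18}>0.099$. For $0.4\le\beta\le0.52$ they add up to at least $0.026+0.072$. In both cases $\phi_e\Lambda(\beta)>1$.
\end{proof}

For $L=d=2$, the eigenvalues in (\ref{H}) have ratio $r-1$. Suppose that (\ref{mom}) holds and that the law of $X_1-X_2$ given $Z$ is rotation invariant. Then, for $\frac53\le r\le\frac52$, the true constant is exactly $1-\frac{(r-2)^2}{20(r-1)}$ times the one in (\ref{old}).

\begin{example}
Let $L=2$, $\lambda_1=\lambda_2=1$ and $X_i=X'+N_i$. Assume that $\E\|X'\|^{\max(r,2)+\eta}<\infty$, and that $N_1,N_2$ are standard Gaussian vectors, independent of each other and of $X'$. Then $Z=(X_1+X_2)/2$ is independent of $v=X_1-X_2$, condition (\ref{mom}) holds, and
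\[
H=r2^{2-r}\|v\|^{r-2}\bigl(\bI+(r-2)vv^T/\|v\|^2\bigr).
\]
For $d=2$ and $\frac53\le r\le\frac52$, Theorems \ref{regular} and \ref{hex} give
\[
\inf_{|U|\le n}\delta(U)=\Gamma\Bigl(1+\frac r2\Bigr)\Bigl[2+\frac{5r}{18\sqrt3}\Bigl(1-\frac{(r-2)^2}{20(r-1)}\Bigr)\frac{\|f_Z\|_{1/2}}n\Bigr]+o\Bigl(\frac1n\Bigr).
\]
For any $d\ge2$ and $r>1$, (\ref{sand}) shows that the ratio of the true constant to the one in (\ref{old}) is at most
\[
\Gamma(2+2/d)\,\frac{(r-1)^{1/d}}{1+(r-2)/d}.
\]
This tends to zero as $r\to1$ and as $r\to\infty$. So (\ref{old}) can be too large by an arbitrary factor.
\end{example}

\section{Conclusion}\label{concl}
We have found the leading term of the excess distortion and the optimal point density for any number of sources and any power $r>1$. With three or more sources, the rate changes at $r=(d+2)/(d+1)$. In the quadratic regime, the constant depends on the conditional law of the Hessian and is not determined by its mean.

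Two questions remain. We have not shown that the hexagonal lattice stays optimal for eigenvalue ratios between $3/2$ and $3$. We have also not treated $r=1$, where the ideal center need not be unique and the parameter $\lambda_2^{1/(r-1)}$ in the formula of \cite{koy} is undefined.

\end{document}
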